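\documentclass[10pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb,amsthm,indentfirst}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ov}{\overline}

\begin{document}
\title{Sharp remainder conditions for convolution roots\\ of distributions with light tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract}~~Light-tailed classes are in general not closed under convolution roots. We study how closely the tail of $F^{*n}$ must agree with a smooth main term for the tail of $F$ to be recovered, with no regularity assumed of $F$. For main terms $e^{-\psi(t)}$, with $\psi$ increasing and $\psi''$ smoothly varying of index greater than $-2$, a relative error $o(N^{1/2-n})$ suffices, where $N=\psi'/\sqrt{\psi''}$, while $O(N^{1/2-n})$ does not. For distributions on $[0,\infty)$ and main terms $c(t)e^{-\alpha t}$, with $c$ smoothly varying of index $\gamma>-1-1/n$, we find a sufficient order for the remainder. Except possibly in one boundary case with $\gamma=n-1$, it cannot be enlarged by any factor tending to infinity. For $\gamma<-1-1/n$, no polynomial accuracy suffices.
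\end{quote}

\section{Introduction}
\label{sec1}

Let $X_1,\dots,X_n$, $n\geq2$, be independent random variables with common distribution $F$ and tail $\ov F=1-F$. Their sum has distribution $F^{*n}$, and $F$ is called a convolution root of $F^{*n}$.

For $\alpha\geq0$ we write $F\in\cL_\alpha$ if $\ov F$ is positive and
\begin{equation}\label{eq1.1}
\lim_{t\to\infty}\frac{\ov F(t-u)}{\ov F(t)}=e^{\alpha u},\qquad u\in\R .
\end{equation}
If in addition $\ov{F*F}(t)/\ov F(t)\to2\int e^{\alpha u}dF(u)<\infty$, then $F$ is convolution equivalent, written $F\in\cS_\alpha$.

Much is known about the passage from $F$ to $F^{*n}$. For $\alpha>0$, Cline (1986) found the first-order asymptotics for tails of the forms
\begin{equation}\label{eq1.2}
e^{-\alpha t+\chi(t)},\qquad \chi\in RV_\rho,\ 0<\rho<1,
\end{equation}
and
\begin{equation}\label{eq1.3}
c(t)e^{-\alpha t},\qquad c\in RV_\gamma,\ \gamma\in\R ,
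\end{equation}
and Peng and Liao (2015) derived second-order expansions for the same two classes. For Gaussian and Weibull-like tails, see Balkema et al.\ (1993) and Asmussen et al.\ (2017).

The passage from $F^{*n}$ back to $F$ is harder. Embrechts et al.\ (1979) proved that $\cS_0$ is closed under convolution roots, and Embrechts and Goldie (1980, 1982) conjectured the same for $\cL_\alpha$ and $\cS_\alpha$. Shimura and Watanabe (2005) disproved the first conjecture; see also Xu et al.\ (2015a, 2015b). Watanabe (2019) disproved the second by constructing $F\notin\cL_1$ for which $\ov{F*F}(t)$ is asymptotic to a multiple of $t^{-2}e^{-t}$. The known positive results for $\alpha>0$ need information beyond the tail of $F^{*n}$. Thus $F^{*n}\in\cS_\alpha$ implies $F\in\cS_\alpha$ if $F\in\cL_\alpha$ (Embrechts and Goldie, 1982) or if $F$ is infinitely divisible (Watanabe, 2008). It also does so if $e^{\alpha t}\ov F(t)$ is asymptotic to a decreasing function, or if $\int e^{(\alpha+i\xi)u}dF(u)\neq0$ for all real $\xi$ (Watanabe, 2019). For heavy tails, converses to second-order expansions were given by Lin (2012) and Watanabe (2020) under local subexponentiality.

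The expansions of Peng and Liao (2015) suggest a different question. The conjectures fail when $\ov{F^{*n}}$ is known to first order. Do they become true when it is known to higher order, and what order is needed? This paper answers the question for both classes \eqref{eq1.2} and \eqref{eq1.3} with smooth main terms, apart from two boundary cases described in Remark \ref{rem2}. Gaussian and light Weibull-like tails are covered as well. The hypotheses concern only the tail of $F^{*n}$. For example, if $F$ is a distribution on $[0,\infty)$ with
\begin{equation}\label{eq1.4}
\ov{F*F}(t)=At^\gamma e^{-\alpha t}\left(1+Bt^{-1}+O(t^{-2})\right),\qquad A,\alpha>0,
\end{equation}
and $\gamma>-3/2$, then $F\in\cL_\alpha$. For $\gamma=-3/2$ this is false.

Several ideas in the proofs are borrowed. The use of Parseval's identity to play a convolution power against its remainder comes from Erd\H{o}s and Fuchs (1956). Related Tauberian remainder theorems (see Lindberg (1962) and the references there) estimate the mass of $[0,t]$ under a root. Here we need the mass of a bounded interval near $t$ under the exponentially tilted root. Lemma \ref{lem7} uses the grouping of critical points by which Ghisi and Gobbino (2013) bound the variation of roots of smooth functions. Zeros of the transform on the boundary line were identified as the obstruction in $\cS_\alpha$ by Watanabe (2019).

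Section \ref{sec2} collects the tools that we quote. Section \ref{sec3} states the results with examples, and Section \ref{sec4} contains the proofs.

\section{Preliminaries}
\label{sec2}

The integer $n\geq2$ is fixed, $x^+=\max(x,0)$, and $C$ is a positive constant that may change from line to line. We write $f\asymp g$ if $C^{-1}g\leq f\leq Cg$. For a function or measure $f$ put $\hat f(z)=\int e^{-zt}f(dt)$, so that $\hat f(i\xi)$ is its Fourier transform. We also put $\check a(v)=\int a(\eta)e^{i\eta v}d\eta$.

\begin{definition}
An eventually positive measurable function $f$ is regularly varying, $f\in RV_\gamma$, if $f(tx)/f(t)\to x^\gamma$ as $t\to\infty$ for every $x>0$. It is smoothly varying, $f\in SR_\gamma$, if moreover it is eventually $C^\infty$ and $f^{(j)}(t)=O(t^{-j}f(t))$ for every $j$.
\end{definition}

For $f\in SR_\gamma$, the Arzel\`a--Ascoli theorem shows that $f(tx)/f(t)\to x^\gamma$ together with all derivatives. Every $RV_\gamma$ function is asymptotic to an $SR_\gamma$ function (Bingham et al., 1987, Section 1.8). Hence smoothness of a main term becomes a restriction only when a rate is prescribed for the remainder.

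We use the uniform convergence theorem and the following results of Potter and Karamata throughout.

\begin{lemma}\label{lem1}
\emph{(Bingham et al., 1987, Sections 1.5 and 1.7)}
Let $f\in RV_\gamma$ be locally bounded away from $0$ and $\infty$ on $[0,\infty)$, and put $\gamma_+=(\gamma+1)^+$. Then $f(t+u)\leq C(1+|u|)^Cf(t)$ for $t,t+u\geq0$, and
\[
\frac{tf(t)}{\int_0^tf}\to\gamma_+,\qquad
\hat f(w/t)\sim\Gamma(1+\gamma_+)w^{-\gamma_+}\int_0^tf\quad(w>0).
\]
If $\gamma<-1$, then $\int_t^\infty f\sim tf(t)/|\gamma+1|$.
\end{lemma}

The next result is the first-order theorem for the class \eqref{eq1.3}, written for functions.

\begin{lemma}\label{lem2}
\emph{(see Cline, 1986; Bingham et al., 2006)}
If $b\in RV_\beta$ is positive and continuous on $[0,\infty)$, then $b^{*n}(t)$ is asymptotic to a positive multiple of $b(t)(\int_0^tb)^{n-1}$. A distribution with tail \eqref{eq1.3}, $\alpha>0$, belongs to $\cS_\alpha$ if $c$ is integrable at infinity.
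\end{lemma}

We also need van der Corput's estimate.

\begin{lemma}\label{lem3}
\emph{(Stein, 1993, Chapter VIII)}
For real $s$ and real $R\neq0$,
\[
\Big|\int_1^2a(\eta)e^{i(s\eta+R\eta^2)}d\eta\Big|\leq C|R|^{-1/2}\|a\|_{C^1[1,2]} .
\]
\end{lemma}

\section{Main results}
\label{sec3}

Call $\psi$ \emph{admissible} if $\psi''\in SR_{\rho-2}$ for some $\rho>0$ and $\psi'(\infty)\in(0,\infty]$. Put
\[
N(t)=\psi'(t)/\sqrt{\psi''(t)} .
\]
Examples are $\psi(t)=\alpha t-\chi(t)$ with $\alpha>0$, $\chi\in SR_\rho$, $0<\rho<1$, which is the class \eqref{eq1.2}, and every $\psi\in SR_\rho$ with $\rho>1$.

\begin{theorem}\label{th1}
Let $\psi$ be admissible and let $F$ be a distribution on $\R$ such that
\begin{equation}\label{eq3.1}
\ov{F^{*n}}(t)=e^{-\psi(t)}\left(1+o\big(N(t)^{1/2-n}\big)\right).
\end{equation}
Then
\begin{equation}\label{eq3.2}
\ov F(t)\sim\sqrt n\,\big(\sqrt{2\pi}\,N(nt)\big)^{1/n-1}e^{-\psi(nt)/n}.
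\end{equation}
In particular, $F\in\cL_\alpha$ if $\psi'(\infty)=\alpha<\infty$.
\end{theorem}

The symbol $o$ in \eqref{eq3.1} cannot be replaced by $O$.

\begin{theorem}\label{th2}
Let $G$ have a log-concave density $g$ such that $\varphi=-\log g$ is admissible. Then $G$ satisfies \eqref{eq3.1} for an admissible $\psi$ with $\psi'(nt)\sim\varphi'(t)$ and $n\psi''(nt)\sim\varphi''(t)$. Moreover, there is a distribution $F$ with density between $g/2$ and $3g/2$ such that
\begin{equation}\label{eq3.3}
\ov{F^{*n}}(t)=e^{-\psi(t)}\left(1+O\big(N(t)^{1/2-n}\big)\right)
\end{equation}
and $\ov F(t)/\ov G(t)$ has no limit. If $\varphi'(\infty)=\alpha<\infty$, then $F\notin\cL_\alpha$.
\end{theorem}

\begin{example}
Let $G$ be the standard normal distribution. If
\[
P(X_1+\dots+X_n>t)=\ov G(t/\sqrt n)\left(1+o(t^{1/2-n})\right),
\]
then $P(X_1>t)\sim\ov G(t)$, and this fails with $O(t^{1/2-n})$. For the class \eqref{eq1.2} with $\chi\in SR_\rho$, the critical relative error is $(t/\chi^{1/2}(t))^{1/2-n}$. The ratio $t/\chi^{1/2}(t)$ is, up to a constant, the normalization in Theorem 1 of Peng and Liao (2015).
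\end{example}

We turn to the class \eqref{eq1.3}. Let $F$ be a distribution on $[0,\infty)$ with
\begin{equation}\label{eq3.4}
\ov{F^{*n}}(t)=e^{-\alpha t}\big(c(t)+r(t)\big),\qquad \alpha>0,\quad c\in SR_\gamma,\quad r(t)=o(c(t)).
\end{equation}
Put $\cC(t)=1+\alpha\int_0^te^{\alpha s}\ov{F^{*n}}(s)ds$ and $\beta=\min\{\gamma,(\gamma+1)/n-1\}$. The candidate for $e^{\alpha t}\ov F(t)$ is
\begin{equation}\label{eq3.5}
b(t)=k_\gamma\,c(t)\,\cC(t)^{1/n-1}\in RV_\beta,\qquad
k_\gamma=\begin{cases}\dfrac{\Gamma(\gamma+2)^{1/n}}{n\Gamma(\beta+2)},&\gamma>-1,\\[2mm] 1/n,&\gamma\leq-1.\end{cases}
\end{equation}
For any $b\in RV_\beta$ define
\begin{equation}\label{eq3.6}
\varepsilon_b(t)=\begin{cases}t^{-1/2}b(t)^n,&\beta\geq0,\\ t^{-1/2}b(t)^n(\log t)^{n-1/2},&\beta<0.\end{cases}
\end{equation}

\begin{theorem}\label{th3}
Let $F$ be a distribution on $[0,\infty)$ satisfying \eqref{eq3.4} with $\gamma>-1-1/n$, and let $b$ be given by \eqref{eq3.5}. If $r(t)=o(\varepsilon_b(t))$, then
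\[
\ov F(t)\sim b(t)e^{-\alpha t}.
\]
In particular $F\in\cL_\alpha$, and $F\in\cS_\alpha$ if $c$ is integrable at infinity.
\end{theorem}

The next theorem shows that the order \eqref{eq3.6}, logarithm included, and the index $-1-1/n$ are sharp.

\begin{theorem}\label{th4}
Let $\alpha>0$ and $b\in SR_\beta$. In each of the following cases there is a distribution $F\notin\cL_\alpha$ on $[0,\infty)$ which satisfies \eqref{eq3.4} with the stated remainder, and for which $e^{\alpha t}\ov F(t)\asymp c(t)\cC(t)^{1/n-1}\asymp b(t)$.
\begin{itemize}
\item[(i)] $\beta>-1-1/n$, with $\limsup b(t)>0$ if $\beta=0$. Here $r(t)=O(\ell(t)\varepsilon_b(t))$, where $\ell$ is any prescribed function tending to infinity.
\item[(ii)] $\beta<-1-1/n$. Here $r(t)=O(t^{-K})$, where $K$ is any prescribed number.
\item[(iii)] $b(t)\sim At^{-1-1/n}$ with $A>0$. Here $r(t)=O(t^{-K})$ for all $K$.
\end{itemize}
In cases (ii) and (iii), $\gamma=\beta$ and $F^{*n}\in\cS_\alpha$.
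\end{theorem}

\begin{remark}
In terms of relative error, the critical order is
\[
\frac{\varepsilon_b(t)}{c(t)}\asymp\begin{cases}
t^{1/2-n},&\gamma\geq n-1,\\
(t/\log t)^{1/2-n},&-1<\gamma<n-1,\\
t^{-1/2}(\log t)^{n-1/2}\big(c(t)/\cC(t)\big)^{n-1},&-1-1/n<\gamma\leq-1.
\end{cases}
\]
\end{remark}

\begin{remark}\label{rem2}
Two boundary cases are not settled. If $\gamma=n-1$ and $b(t)\to0$, Theorem \ref{th3} applies but we do not prove that it is sharp. If $\gamma=-1-1/n$, we treat only main terms asymptotic to a pure power.
\end{remark}

\begin{example}
For $n=2$ and $\gamma>-3/2$ we have $t^{-2}=o(\varepsilon_b(t)/c(t))$, so \eqref{eq1.4} implies $F\in\cL_\alpha$. For $\gamma=-3/2$ take the Bessel density $b(t)=e^{-t}I_1(t)/t$ in Theorem \ref{th4}(iii). Then $b*b(t)=2e^{-t}I_2(t)/t$, and \eqref{eq4.16} below shows that $e^{\alpha t}\ov{F*F}(t)$ has a complete expansion in the powers $t^{-3/2-j}$, $j\geq0$. Thus \eqref{eq1.4} holds although $F\notin\cL_\alpha$.
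\end{example}

\section{Proofs}
\label{sec4}

We begin with six lemmas. The first four serve the positive results and the last two the counterexamples. Fix $\kappa_0\in C_c^\infty(-\frac12,\frac12)$ with $0\leq\kappa_0\leq1$ and $\kappa_0=1$ on $[-\frac14,\frac14]$. Fix also a real $\kappa_1\in C_c^\infty(1,2)$ with $\kappa_1(\frac32)=1$.

The first lemma is a standard device from local limit theory; see Breiman (1968, Chapter 10).

\begin{lemma}\label{lem4}
Let $\mu_t$ be finite positive measures on $\R$ such that $\int\hat\mu_t(i\xi)\kappa(\xi)d\xi\to2\pi\kappa(0)$ for every $\kappa\in C_c^\infty(\R)$. Then $\mu_t$ converges vaguely to Lebesgue measure.
\end{lemma}

\noindent{\bf Proof.} Let $\kappa$ be the product of a Gaussian density and the convolution square of a nonzero even real test function. Then $k(v)=\hat\kappa(iv)$ is strictly positive. Applied to the translates of $\kappa$, the hypothesis says that the Fourier transform of $k(v)\mu_t(dv)$ converges pointwise to that of $k(v)dv$. L\'evy's continuity theorem gives the result. \qed

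\begin{lemma}\label{lem5}
Let $\psi$ be admissible. Put $\theta=\psi'(T)$, $\sigma=\psi''(T)^{-1/2}$ and
\[
D_T(v)=\psi(T+\sigma v)-\psi(T)-\theta\sigma v,\qquad w_T(v)=\kappa_0(\sigma v/T)e^{-D_T(v)} .
\]
Then $\psi'\in SR_{(\rho-1)^+}$, and $N(T)=\theta\sigma$ and $T/\sigma$ are regularly varying with positive indices. For large $T$ we have $D_T(v)\asymp v^2$ on $|v|\leq T/(2\sigma)$. The functions $w_T$ are bounded in the Schwartz space and converge to $e^{-v^2/2}$.
\end{lemma}

\noindent{\bf Proof.} The first assertions follow from Lemma \ref{lem1}; the two indices are $(\rho-1)^++1-\rho/2$ and $\rho/2$. Next, $D_T(0)=D_T'(0)=0$ and $D_T''(v)=\psi''(T+\sigma v)/\psi''(T)$. This ratio tends to $1$ locally uniformly and is $\asymp1$ for $|v|\leq T/(2\sigma)$. On that range $D_T^{(j)}=O((\sigma/T)^{j-2})$ for $j\geq2$. The remaining assertions follow. \qed

\medskip
In the next two lemmas $g$ is a nonconstant complex-valued real-analytic function on $\R$, $u=g^n$ and $y=1/t\in(0,1]$. Off the zeros of $u$ put $W=W_1+W_2$, where
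\begin{equation}\label{eq4.1}
W_1=\frac{y|u'|^2|u|^{1/n-1}}{|u|+y|u'|},\qquad W_2=\frac{y|u''|}{(|u|+y|u'|)^{1-1/n}} .
\end{equation}
The constants in these two lemmas depend only on $n$.

\begin{lemma}\label{lem6}
We have $y|g'|\leq2W+y|g|$, and for $\kappa\in C_c^1(\R)$,
\begin{equation}\label{eq4.2}
\Big|\int g'(\xi)\kappa(\xi)e^{it\xi}d\xi\Big|\leq C\int|\kappa|W+y\int|\kappa'g'| .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Put $p=yu'/u$ and $a=|p|$. Then $g'=gp/(ny)$ and $W_1=|g|a^2/(y(1+a))$. Considering $a\leq y$ and $a>y$ separately gives the first inequality.

The function $\vartheta=(1+a^2)^{-1}$ is a bounded quotient of real-analytic functions, so it extends smoothly across the zeros of $u$. Integration by parts turns the integral in \eqref{eq4.2} into
\[
\int(1-\vartheta)g'\kappa e^{it\xi}d\xi+iy\int(\vartheta g'\kappa)'e^{it\xi}d\xi .
\]
Clearly $(1-\vartheta)|g'|\leq CW_1$. Further, $ny\vartheta g'=gp/(1+|p|^2)$ and $p'=yu''/u-p^2/y$. The map $p\mapsto p/(1+|p|^2)$ has differential of norm at most $C/(1+a^2)$. Therefore
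\[
y|(\vartheta g')'|\leq C|g|\,\frac{a^2/y+y|u''/u|}{1+a^2}\leq C(W_1+W_2),
\]
and \eqref{eq4.2} follows. \qed

\begin{lemma}\label{lem7}
For every compact interval $J$,
\begin{equation}\label{eq4.3}
\int_JW\leq Cy^{1/n}\Big(|J|^{n-1}\int_J|u^{(n+1)}|+|J|^{-1}\int_J|u'|\Big)^{1/n}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $f$ run over those of $\re u$ and $\operatorname{Im}u$ which are nonconstant. The expression $W_1$ decreases in $|u|$ and increases in $|u'|$, so
\[
W_1\leq4\sum_fW_1[f],\qquad W_2\leq y^{1/n}\sum_f|f''||f'|^{1/n-1},
\]
where $W_1[f]$ is formed with $f$ in place of $u$. Fix $f$ and put $v=f'$, $S=\sup_J|v|$ and $V=\int_J|v'||v|^{1/n-1}$.

The zeros of $v$ cut $J$ into finitely many intervals $I$ on which $f$ is monotone. With $S_I=\sup_I|v|$, the substitution $w=f(\xi)$ gives
\[
\int_IW_1[f]\leq\int_\R|w|^{1/n-1}\frac{yS_I}{|w|+yS_I}\,dw=C(yS_I)^{1/n}.
\]
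If $v$ has a zero in $J$, then it vanishes at an endpoint of each $I$, and so $\sum_IS_I^{1/n}\leq V$. In every case $\int_JW_1[f]\leq Cy^{1/n}(S^{1/n}+V)$.

To bound $V$ we may suppose $v'\not\equiv0$. Cut $J$ at the zeros of $v'$. On each piece $v$ is monotone, so the piece contributes at most $2n(\operatorname{osc}v)^{1/n}$ to $V$. Group the pieces into blocks of $n$ consecutive ones. Fewer than $n$ pieces are left over, and they contribute at most $CS^{1/n}$. A block $B$ contains $n-1$ distinct zeros of $v'$. By Rolle's theorem each of $v',\dots,v^{(n-1)}$ vanishes in $B$, whence $\operatorname{osc}_Bv\leq|B|^{n-1}\int_B|v^{(n)}|$. H\"older's inequality yields
\[
V\leq CS^{1/n}+C\sum_B|B|^{1-1/n}\Big(\int_B|v^{(n)}|\Big)^{1/n}\leq CS^{1/n}+C\Big(|J|^{n-1}\int_J|v^{(n)}|\Big)^{1/n}.
\]
Finally, Taylor's formula and the equivalence of norms on polynomials of degree less than $n$ give $S\leq C(|J|^{-1}\int_J|v|+|J|^{n-1}\int_J|v^{(n)}|)$. \qed

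\medskip
Write $\langle P\rangle$ for the constant term of a Laurent polynomial $P$ in $\zeta$.

\begin{lemma}\label{lem8}
There are Laurent polynomials $P_1(\zeta;x)$ and $P_2(\zeta)$, the first with coefficients polynomial in $x$, such that $\langle P_1\rangle=0$, $\langle P_2\rangle=1$ and $\langle(x+wP_1+w^2P_2)^n\rangle=x^n$ for all $x,w$.
\end{lemma}

\noindent{\bf Proof.} Let $S=s^{-1}(1+a_1s+\dots+a_ns^n)$. For $j\leq n$, the constant term of $S^j$ is $ja_j$ plus a polynomial in $a_1,\dots,a_{j-1}$. These $n$ constant terms can therefore be prescribed freely in any commutative $\mathbb C$-algebra.

First choose $P_2$ with $\langle P_2\rangle=1$ and $\langle P_2^j\rangle=0$ for $2\leq j\leq n$. Its powers are linearly independent. So there is a Laurent polynomial $k$ with $\langle k\rangle=-2/(n-1)$ and $\langle kP_2^j\rangle=0$ for $1\leq j\leq n-2$. Next choose $S$ over $\mathbb C[x,\zeta,\zeta^{-1}]$ so that $S^2$ has constant term $xk(\zeta)$ in $s$, and the other $S^j$, $1\leq j\leq n$, have constant term $0$. The constant term in $s$ of $(x+wS+w^2P_2)^n$ is
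\[
(x+w^2P_2)^n+\tbinom n2w^2xk\,(x+w^2P_2)^{n-2}.
\]
Its constant term in $\zeta$ is $x^n+nx^{n-1}w^2-nx^{n-1}w^2=x^n$. We obtain $P_1$ from $S$ by putting $s=\zeta^d$ with $d$ sufficiently large. \qed

\medskip
The next lemma produces a perturbation which has a peak of height $\asymp1$, but whose effect on the $n$-th convolution power is spread over an interval of length $\asymp R$. Put $Q_0(v)=\int\kappa_1(\eta)^2e^{i\eta v}d\eta$.

\begin{lemma}\label{lem9}
For $x\in C^\infty[1,2]$ and $R\geq1$ there is $\Pi\in C_c^\infty(1,2)$ such that, with $Z=(x+\Pi)^n-x^n$, we have $|\Pi|\leq C$ and
\begin{equation}\label{eq4.4}
|\check\Pi(v)-Q_0(v-2R)|+|\check Z(v)|\leq CR^{-1/2},\qquad v\in\R .
\end{equation}
Moreover, for every $k$ and every $a\in C^\infty[1,2]$,
\begin{equation}\label{eq4.5}
|(a\Pi)^\vee(v)|+|(aZ)^\vee(v)|\leq C_k\|a\|_{C^k}(R+|v|)^{-k},\qquad v\notin[R/2,3nR].
\end{equation}
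The constants are uniform in $R$, and in $x$ on bounded subsets of $C^\infty[1,2]$.
\end{lemma}

\noindent{\bf Proof.} Put $\Pi=wP_1(\zeta;x(\eta))+w^2P_2(\zeta)$, where $w=\kappa_1(\eta)e^{-iR\eta}$, $\zeta=e^{i\epsilon R\eta^2}$ and $\epsilon>0$ is small. By Lemma \ref{lem8}, both $\Pi-w^2$ and $Z$ are finite sums of terms
\[
a_{jm}(\eta)\exp(-ijR\eta+im\epsilon R\eta^2),\qquad1\leq j\leq2n,\quad m\neq0,
\]
with $a_{jm}\in C_c^\infty(1,2)$ independent of $R$. Lemma \ref{lem3} gives \eqref{eq4.4}. Choose $\epsilon$ with $16|m|\epsilon\leq1$ for all $m$ that occur. For $v\notin[R/2,3nR]$, each phase $(v-jR)\eta+m\epsilon R\eta^2$ has derivative of modulus at least $(R+|v|)/C$ on $[1,2]$, and second derivative $O(R)$. The same holds for the term $w^2$. Integrating by parts $k$ times gives \eqref{eq4.5}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}.}
Put $T=nt$ and $N=N(T)$, and use the notation of Lemma \ref{lem5}. Let
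\[
e_T(v)=e^{\psi(T)+Nv}\,\ov{F^{*n}}(T+\sigma v)-w_T(v).
\]
For $|v|\leq T/(4\sigma)$, \eqref{eq3.1} gives $|e_T|\leq o(N^{1/2-n})w_T$ uniformly. Fix a large $t_0$ and put $v_0=(t_0-T)/\sigma$. For the other $v\geq v_0$, convexity gives $|e_T(v)|\leq3e^{-D_T(v)}\leq3e^{-|v|T/(C\sigma)}$. For $v<v_0$ we have $|e_T(v)|\leq Ce^{-D_T(v_0)}e^{N(v-v_0)}$. Hence
\begin{equation}\label{eq4.6}
\|e_T\|_{L^1}+\|e_T\|_{L^2}=o(N^{1/2-n}).
\end{equation}

Let $a(t)$ be the right side of \eqref{eq3.2}, and define
\[
\mu_t(dv)=a(t)^{-1}e^vP\big(\theta(X_1-t)\in dv\big),\qquad g_t(\eta)=\sqrt{n/(2\pi)}\,N^{-1}\hat\mu_t(i\eta/N).
\]
The identity $(Ee^{zX_1})^n=z\int_\R e^{zs}\ov{F^{*n}}(s)ds$ with $z=\theta(1-i\eta/N)$ becomes
\[
g_t(\eta)^n=(2\pi)^{-1/2}(1-i\eta/N)\big(\hat w_T(i\eta)+\hat e_T(i\eta)\big).
\]
The right side tends to $e^{-\eta^2/2}$ locally uniformly. Since $g_t$ is continuous and $g_t(0)>0$, it follows that $g_t(\eta)\to e^{-\eta^2/(2n)}$ locally uniformly. For fixed $L$ and $|\eta|\leq LN$ we have $|g_t(\eta)|\leq C(1+|\eta|)^{-2}+C|\hat e_T(i\eta)|^{1/n}$. By H\"older's inequality, Plancherel's theorem and \eqref{eq4.6},
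\[
\int_{|\eta|\leq LN}|\hat e_T(i\eta)|^{1/n}d\eta\leq CN^{1-1/(2n)}\|e_T\|_{L^2}^{1/n}\to0 .
\]
Thus for $\kappa\in C_c^\infty(\R)$,
\[
\int\hat\mu_t(i\xi)\kappa(\xi)d\xi=\sqrt{2\pi/n}\int g_t(\eta)\kappa(\eta/N)d\eta\to2\pi\kappa(0).
\]
Put $t^*=t+1/\psi'(nt)$. Lemma \ref{lem4} gives
\[
\ov F(t)-\ov F(t^*)=a(t)\int_{(0,1]}e^{-v}\mu_t(dv)\sim(1-e^{-1})a(t)\sim a(t)-a(t^*).
\]
The iterates of $t\mapsto t^*$ tend to infinity, and summation along them yields \eqref{eq3.2}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.}
We apply the notation of Lemma \ref{lem5} to $\varphi$, and write $R(t)=\varphi'(t)\sigma(t)$. Fix $K$ with $t^{-K}=o(R(t)^{-n})$.

\emph{Step 1: the tail of $G^{*n}$.} With $x_1+\dots+x_n=0$,
\[
g^{*n}(nt)=g(t)^nt^{n-1}\int e^{-\Delta(t,x)}dx_1\cdots dx_{n-1},\qquad \Delta(t,x)=\sum_i\varphi(t+tx_i)-n\varphi(t).
\]
On the set $\max|x_i|\leq1/2$ we have $\Delta=\sum_ix_i^2\int_0^1(1-s)t^2\varphi''(t+stx_i)ds$. So on this set $\Delta\asymp(t/\sigma)^2|x|^2$ and $|t^j\partial_t^j\Delta|\leq C_j\Delta$. By convexity, $\Delta\geq C^{-1}(t/\sigma)^2\min(|x|^2,|x|)$ everywhere. This has two consequences.

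First, let $I_t=\{s:|s-t|\leq L\sigma(t)\sqrt{\log t}\}$ with $L$ large. The configurations with a summand outside $I_t$ contribute a fraction $O(t^{-K})$ of $g^{*n}(nt)$.

Second, $g^{*n}(nt)=a_0(t)e^{-n\varphi(t)}(1+O(t^{-K}))$, where $a_0(t)$ is $t^{n-1}$ times the integral over $\max|x_i|\leq1/2$. The function $a_0$ is asymptotic to a multiple of $\sigma^{n-1}$. It is smoothly varying, by differentiation under the integral sign. Put $a_{j+1}=(a_j/(n\varphi'))'$, so that $a_j=O(t^{-j}a_0)$. Repeated integration by parts gives
\[
\ov{G^{*n}}(nt)=a_*(t)e^{-n\varphi(t)}(1+O(t^{-K})),\qquad a_*=\sum_{j\leq K}a_j/\varphi' ,
\]
and $a_*$ is smoothly varying. The first assertion follows with $\psi(nt)=n\varphi(t)-\log a_*(t)$. Note that $N(nt)\asymp R(t)$.

\emph{Step 2: construction of $F$.} For large $T$ take $\Pi$ from Lemma \ref{lem9} with $x=0$ and $R=R(T)$. Put
\[
Q=1_{[0,3nR]}\re\check\Pi,\qquad q_T(s)=\epsilon g(T)e^{-v}Q(v),\qquad v=\theta(s-T).
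\]
The support of $q_T$ lies in $[T,T+3n\sigma]$, where $g(s)\asymp g(T)e^{-v}$. So $|q_T|\leq g/2$ for a small fixed $\epsilon>0$. Let $f=g+\sum_{j\geq j_0}q_{4^j}+\lambda g1_B$, where $B$ is a fixed bounded interval with $G(B)>0$ and $\lambda$ makes $\int f=1$. For large $j_0$ we have $|f-g|\leq g/2$. Let $F$ have density $f$.

Fix $v$, and let $s=T+(2R+v)/\theta$ with $T=4^j\to\infty$. Then $\ov G(s)\sim g(s)/\theta\sim\theta^{-1}g(T)e^{-2R-v-2}$ and $\ov G(4T)=o(\ov G(s))$. By \eqref{eq4.4},
\[
\frac{\ov F(s)}{\ov G(s)}\to1+\epsilon e^2\int_0^\infty e^{-u}\re Q_0(v+u)du .
\]
The integral equals $\int\kappa_1(\eta)^2(1+\eta^2)^{-1}d\eta>0$ at $v=0$, and tends to $0$ as $v\to\infty$. Hence $\ov F/\ov G$ has no limit. If $\theta\to\alpha<\infty$, then $G\in\cL_\alpha$, and the dependence of the limit on $v$ shows that $F\notin\cL_\alpha$.

\emph{Step 3: proof of \eqref{eq3.3}.} By integration, it suffices to show that
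\begin{equation}\label{eq4.7}
f^{*n}(nt)/g^{*n}(nt)=1+O(R(t)^{1/2-n}).
\end{equation}
If $f=g$ on $I_t$, this follows from Step 1. Otherwise $|t-T|\leq C\sigma(T)\sqrt{\log T}$ for some $T=4^j$. Put $g_T(s)=\kappa_0((s-T)/T)g(s)$ and $H(v)=w_T(v/R)$. On $I_t$ we have $g=g_T$ and $f=g_T+q_T$, and all these functions are bounded in modulus by $2g$ everywhere. Up to $O(t^{-K})$, the ratio in \eqref{eq4.7} is therefore
\[
\frac{(g_T+q_T)^{*n}(nt)}{g_T^{*n}(nt)}=\frac{(H+\epsilon Q)^{*n}(v)}{H^{*n}(v)},\qquad v=n\theta(t-T)=O(R\sqrt{\log T}).
\]
By Lemma \ref{lem5} the denominator is at least $C^{-1}R^{n-1}e^{-C(v/R)^2}$.

By \eqref{eq4.5}, $Q-\re\check\Pi$ is $O(R^{-k})$ in $L^1$ and $L^\infty$ for every $k$. The spectrum of $\re\check\Pi$ lies in $1\leq|\eta|\leq2$, where $\hat H(i\eta)=O(R^{-k})$. Thus $H*Q=O(R^{-k})$ uniformly. Since $H$ and $Q$ have $L^1$ norms $O(R)$,
\[
(H+\epsilon Q)^{*n}-H^{*n}=\epsilon^nQ^{*n}+O(R^{-k})\quad\text{for every }k.
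\]
Finally, $Q^{*n}$ vanishes outside $[0,3n^2R]$, and $Q^{*n}=\pi^{n-1}\re\check Z+O(R^{-k})=O(R^{-1/2})$. This proves \eqref{eq4.7}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}.}
We may take $c$ smooth and positive on $[0,\infty)$. For $\re z>0$ let $\phi(z)=Ee^{(\alpha-z)X_1}$, so that
\[
\Phi(z):=\phi(z)^n=1+(\alpha-z)\big(\hat c(z)+\hat r(z)\big).
\]
Put $y=1/t$, $g(\xi)=\phi(y+i\xi)$ and $u=g^n$, and define $W$ by \eqref{eq4.1}. Let $\tau=\beta+1+1/n$, which is positive by hypothesis. Fix $L\geq1$. The main task is to prove that
\begin{equation}\label{eq4.8}
\limsup_{t\to\infty}\frac1{tb(t)}\int_{K/t\leq|\xi|\leq L}W\leq CK^{-\tau},\qquad K\geq1,
\end{equation}
with $C$ independent of $K$.

\emph{Step 1: basic estimates.} Write $u=U+V$, where $V(\xi)=(\alpha-z)\hat r(z)$ and $z=y+i\xi$. Then $U(\xi)=1-c(0)+\hat c_1(z)$ with $c_1=\alpha c-c'$. Split $\int s^jc_1(s)e^{-zs}ds$ at $s=1/|z|$, and integrate the second part by parts more than $j+\gamma+1$ times. Since $j+\gamma>-1$ for $j\geq1$, Lemma \ref{lem1} gives
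\begin{equation}\label{eq4.9}
|U^{(j)}(\xi)|\leq C_j|\xi|^{-j-1}c(1/|\xi|),\qquad j\geq1,\quad y\leq|\xi|\leq L .
\end{equation}
Let $\|\cdot\|$ be the norm of $L^2[-L,L]$. By Plancherel's theorem, $\|V^{(j)}\|^2\leq C\int_0^\infty(1+s)^{2j}r(s)^2e^{-2s/t}ds$. As $n+1+n\beta>0$, we get
\begin{equation}\label{eq4.10}
\|V^{(j)}\|\leq t^{(j+n\beta)^++o(1)},\qquad\|V^{(n+1)}\|=o\big(t^{n+3/2}\varepsilon_b(t)\big).
\end{equation}

\emph{Step 2: small $\xi$ when $\gamma\leq-1$.} In this case $(1+s)r(s)$ is integrable, so $V'$ is bounded. With $S=1/|z|$, the splitting above gives $\hat c(z)=\int_0^Sc+O(Sc(S))$. Also $Sc(S)=o(\cC(S))$. Hence $\Phi(z)\sim\cC(1/|z|)$ as $z\to0$ in the half-plane. So there is $\xi_0\in(0,1)$ such that $|u(\xi)|\asymp\cC(1/|\xi|)\geq1$ for $y\leq|\xi|\leq\xi_0$. On this range \eqref{eq4.9} gives
\[
W\leq y|u|^{1/n-1}\big(|u'|^2/|u|+|u''|\big)\leq Cy\big(|\xi|^{-3}b(1/|\xi|)+|V''|\big).
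\]
The integral over $K/t\leq|\xi|\leq\xi_0$ is at most $CK^{-2-\beta}tb(t)+t^{-1+o(1)}$, in agreement with \eqref{eq4.8}.

\emph{Step 3: the remaining range.} Put $\xi_1=\xi_0$ if $\gamma\leq-1$, and $\xi_1=K/t$ if $\gamma>-1$. Choose $\lambda\in(0,\min(1,\tau))$ so close to the upper endpoint that
\[
\lambda>1/(2n)\ \text{ if }\gamma>-1,\qquad \lambda>(1+n\beta)^+\ \text{ if }\beta<0 .
\]
This is possible because $\tau>1/n$ when $\gamma>-1$, and $\tau>1$ when $1+n\beta>0$. Partition $\xi_1\leq|\xi|\leq L$ into intervals $J$ with $|J|\asymp\min(d_J,t^{-\lambda})$, where $d_J=\operatorname{dist}(J,0)$.

If $\gamma>-1$ then $sc(s)\asymp(sb(s))^n$, while if $\gamma\leq-1$ then $d_J\asymp1$. In both cases Lemma \ref{lem7} and \eqref{eq4.9} give $\int_JW\leq Cy^{1/n}(A_1(J)+A_2(J)+A_3(J))$, where
\[
A_1=d_J^{-1-1/n}b(1/d_J),\qquad A_2=|J|^{-1/(2n)}\|V'\|_{L^2(J)}^{1/n},\qquad A_3=|J|^{1-1/(2n)}\|V^{(n+1)}\|_{L^2(J)}^{1/n}.
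\]
The sums of these terms are to be compared with $M(t)=t^{1+1/n}b(t)\in RV_\tau$.

The distances $d_J\leq t^{-\lambda}$ grow geometrically, so these intervals contribute at most $CM(t/K)\sim CK^{-\tau}M(t)$ to $\sum A_1$. The other intervals contribute at most $t^{\lambda\max(\tau,1)+o(1)}=o(M(t))$. By H\"older's inequality and \eqref{eq4.10},
\[
\sum_JA_2\leq\Big(\sum_J|J|^{-1/(2n-1)}\Big)^{1-1/(2n)}\|V'\|^{1/n}\leq t^{\lambda+(\tau-1)^++o(1)}=o(M(t)).
\]
In the same way, for any union $E$ of intervals of the partition,
\begin{equation}\label{eq4.11}
\sum_{J\subset E}A_3\leq|E|^{1-1/(2n)}\|V^{(n+1)}\|^{1/n}=o(M(t))\times\begin{cases}1,&\beta\geq0,\\ (|E|\log t)^{1-1/(2n)},&\beta<0.\end{cases}
\end{equation}
This proves \eqref{eq4.8} for $\beta\geq0$.

\emph{Step 4: the logarithmic gain for $\beta<0$.} Fix a small $\epsilon>0$. Let $E$ be the union of those $J$ for which $d_J<t^{-\epsilon}$ or $\min_J|u|<t^{-\epsilon}$. On the other intervals $W\leq t^{-1+2\epsilon}(|u'|^2+|u''|)$. By \eqref{eq4.9} and \eqref{eq4.10}, the integral of $W$ over all of them is at most $t^{-1+(2+n\beta)^++C\epsilon}$, with $C$ independent of $\epsilon$. This is $o(tb(t))$ for small $\epsilon$, because $(2+n\beta)^+<2+\beta$. In view of Step 3, it remains to show that $|E|=O(1/\log t)$.

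The intervals with $d_J<t^{-\epsilon}$ have total length $O(t^{-\epsilon})$. Among the rest, those with $\operatorname{osc}_Ju>t^{-\epsilon}$ have total length at most
\[
t^{2\epsilon}\sum_{d_J\geq t^{-\epsilon}}|J|^2\int_J|u'|^2\leq t^{-2\lambda+2(1+n\beta)^++C\epsilon},
\]
which is a negative power of $t$ for small $\epsilon$. The remaining part of $E$ lies in $\{|u|\leq2t^{-\epsilon}\}$.

Now $\Phi$ is bounded and analytic on $\re z\geq y$, and $\Phi(\alpha)=1$. By subharmonicity,
\[
\int_\R\frac{\log|u(\xi)|}{(\alpha-y)^2+\xi^2}\,d\xi\geq0 .
\]
Integration by parts gives $|\hat c_1(z)|\leq C(1+|z|^{-C})$, so $\log^+|u(\xi)|\leq C+C\big|\log|\xi|\big|+|\hat r(y+i\xi)|$. Since $\beta<0$, we have $r\in L^2$. The positive part of the last integral is thus bounded uniformly in small $y$, and hence so is its negative part. By Markov's inequality, $\{\xi\in[-L,L]:|u|\leq2t^{-\epsilon}\}$ has measure $O(1/\log t)$. The proof of \eqref{eq4.8} is complete.

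\emph{Step 5: inversion.} For real $w>0$, Lemma \ref{lem1} gives
\[
\Phi(w/t)\sim\Gamma(1+\gamma_+)w^{-\gamma_+}\cC(t),\qquad-\Phi'(w/t)\sim\alpha\Gamma(\gamma+2)w^{-\gamma-2}t^2c(t).
\]
Since $\phi'=n^{-1}\Phi^{1/n-1}\Phi'$ on the positive axis, \eqref{eq3.5} yields
\begin{equation}\label{eq4.12}
-\frac{\phi'(w/t)}{\alpha t^2b(t)}\to\Gamma(\beta+2)w^{-\beta-2}.
\end{equation}
As $|\phi'(z)|\leq|\phi'(\re z)|$, Vitali's theorem extends \eqref{eq4.12} to $\re w>0$, locally uniformly.

Let $\mu_t$ be the image under $s\mapsto s-t$ of the measure $se^{\alpha s+1-s/t}F(ds)/(\alpha tb(t))$. Then
\[
\hat\mu_t(i\xi)=-e^{1+it\xi}\phi'(y+i\xi)/(\alpha tb(t)).
\]
Split $\kappa\in C_c^\infty(-L,L)$ as $\kappa(\xi)\kappa_0(t\xi/(4K))+\kappa_*(\xi)$. By \eqref{eq4.12}, the integral of $\hat\mu_t(i\xi)$ against the first part tends to
\[
e\,\kappa(0)\int\Gamma(\beta+2)(1+i\eta)^{-\beta-2}\kappa_0(\eta/(4K))e^{i\eta}d\eta .
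\]
Here $\Gamma(\beta+2)(1+i\eta)^{-\beta-2}$ is the Fourier transform of the integrable function $s^{\beta+1}e^{-s}1_{s>0}$. So this expression tends to $2\pi\kappa(0)$ as $K\to\infty$.

The function $\kappa_*$ is supported in $K/t\leq|\xi|\leq L$. Its derivative is $O(t/K)$ on $K\leq t|\xi|\leq2K$ and bounded elsewhere. Both parts of Lemma \ref{lem6} give
\[
\Big|\int g'\kappa_*e^{it\xi}d\xi\Big|\leq C\int_{K/t\leq|\xi|\leq L}W+Cy\phi(y)+Cy\sup_{K\leq t|\xi|\leq2K}|g'(\xi)| .
\]
The second term is $t^{\max(\beta,-1)+o(1)}=o(tb(t))$. By \eqref{eq4.12}, the third is at most $CK^{-\beta-2}tb(t)$ for large $t$. Using \eqref{eq4.8}, and letting first $t$ and then $K$ tend to infinity, we obtain the hypothesis of Lemma \ref{lem4}. Therefore
\[
\ov F(t)-\ov F(t+1)\sim(1-e^{-\alpha})b(t)e^{-\alpha t},
\]
and summation over $t,t+1,\dots$ gives $\ov F(t)\sim b(t)e^{-\alpha t}$. The last assertion follows from Lemma \ref{lem2}. \qed

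\bigskip
\noindent{\bf Proof of Theorem \ref{th4}.}
Take $b$ smooth and positive on $[0,\infty)$ and zero on $(-\infty,0)$. We construct $p\asymp b$ and let $F$ have density proportional to $e^{-\alpha t}p(t)$. Then $e^{\alpha t}\ov F(t)\asymp b(t)$. Write $b^{*j}(t)=t^{j-1}\int\prod_ib(tx_i)\,dx$, the integral being over the unit simplex. Differentiation of this formula and Lemma \ref{lem2} show that each $b^{*j}$ is smoothly varying. Call $f$ \emph{rapid} if $\|f\|_k=\sup_\R(1+|t|)^k|f(t)|$ is finite for every $k$.

Steps 1--5 treat (i) and (ii). Fix an integer $K>n|\beta|+1$, which in (ii) is at least the prescribed number. In (i) we may decrease $\ell$ so that it is nondecreasing and slowly varying. Put $\Lambda=\ell\varepsilon_b$ for large $t$ and $\Lambda=1$ otherwise. In (ii) put $\Lambda(t)=(1+t)^{-K}$.

\emph{Step 1: a multiplier with a deep zero.} Choose integers $T_j$, $j\geq1$, with $\log T_1\geq2$ and $T_{j+1}\geq T_j^2$. In (i) require also that $\ell(T_j/2)\geq4^{nj}$, and that $\inf_jb(T_j)>0$ if $\beta\geq0$. Put $\delta_j=1$ if $\beta\geq0$, and $\delta_j=2^{-j}/(5(K+2)\log T_j)$ if $\beta<0$. In both cases $\delta_j=T_j^{o(1)}$. For $\re z\geq0$ define
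\[
m(z)=e^{-Y(z)},\qquad Y(z)=z^{-1/2}(1+z)^{-1/2}+\sum_{j\geq1}\frac{2^{-j}}{z+\delta_j}.
\]
Every term of $Y$ has nonnegative real part, $\re Y\geq C^{-1}|z|^{-1/2}$ near $0$, and $|Y^{(k)}(z)|\leq C_k|z|^{-k-1}$. Thus $m$ is smooth on the closed half-plane, vanishes to infinite order at $0$, and has no other zero. Moreover, $m-1$ and all its derivatives belong to the Hardy space $H^2$. By the Paley--Wiener theorem, $m=1+\hat\mu$ for a real function $\mu$ on $[0,\infty)$ with all absolute moments finite.

If $\beta<0$, then
\begin{equation}\label{eq4.13}
T_j^{-C}\leq|m(i\delta_j\eta)|\leq T_j^{-K-2},\qquad1\leq\eta\leq2 .
\end{equation}
Indeed, the $j$-th term of the series has real part at least $(K+2)\log T_j$, while
\[
|Y(i\delta_j\eta)|\leq\delta_j^{-1/2}+\sum_{k<j}2^{-k}/\delta_k+2^{1-j}/\delta_j\leq C\log T_j .
\]
Each differentiation of $m(i\delta_j\eta)^{\pm1}$ in $\eta$ costs only a factor $T_j^{o(1)}$.

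\emph{Step 2: the initial density.} Let $\nu$ and $\nu_1$ be the real measures on $[0,\infty)$ with
\begin{equation}\label{eq4.14}
\hat\nu(z)=m(z-i\omega)m(z+i\omega),\qquad\hat\nu_1(z)=m(z)\hat\nu(z),
\end{equation}
and put $p_0=b*\nu$. By Lemma \ref{lem1}, convolution with $e^{\pm i\omega s}\mu(s)$ is bounded for the norm $\sup_{t\geq0}|f|/b$, with bound $C\int(1+s)^C|\mu(s)|ds$. Also $\sup|b*(e^{\pm i\omega\cdot}\mu)|/b\to0$ as $\omega\to\infty$. For $\mu\in C_c^\infty(0,\infty)$ this follows by integration by parts, and in general by approximation. We can therefore fix $\omega\in2\pi\mathbb N$ with $|p_0-b|\leq b/2$. Note that $p_0\sim\hat\nu(0)b$ and $\hat\nu(0)=|m(i\omega)|^2>0$.

Let $\cP$ be the set of functions $p_0+\nu_1*f$ with $f$ real, rapid and supported in $[0,\infty)$. Every $p\in\cP$ has two properties.
\begin{itemize}
\item[(P1)] $\nu_1*p^{*j}$ is rapid for $j\geq1$. Indeed all moments of $\nu_1$ vanish, so $\nu_1*b^{*j}$ is rapid by Taylor's formula.
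\item[(P2)] For $\xi>0$, the Fourier transform $\hat p(i\xi)$ is $m(i\xi-i\omega)$ times a smooth function. Indeed, integration by parts shows that $\hat b$ extends smoothly to the imaginary axis away from $0$.
\end{itemize}

\emph{Step 3: one perturbation.} Fix $p\in\cP$. We claim that there are real Schwartz functions $q_j^\circ$, with spectrum in $\omega\leq|\xi|\leq\omega+2$, such that the following hold as $j\to\infty$.
\begin{itemize}
\item[(a)] $q_j^\circ\to0$ locally uniformly, and eventually $\epsilon_0\leq\sup_{t\geq0}|q_j^\circ|/b\leq1/8$, where $\epsilon_0>0$ does not depend on $p$.
\item[(b)] $\sup_{t\geq0}|(p+q_j^\circ)^{*n}-p^{*n}|/\Lambda\to0$.
\item[(c)] $q_j^\circ=\nu_1*f_j$ for real Schwartz functions $f_j$. For all $k,k'$ we have $\|f_j1_{(-\infty,0)}\|_k=O(T_j^{-k'})$ and $\|q_j^\circ\|_k=O(T_j^{C_k})$.
\end{itemize}
Write $T=T_j$, $\delta=\delta_j$ and $R=\delta T$. For $A>0$ and $\Pi\in C_c^\infty(1,2)$, chosen below, set
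\begin{equation}\label{eq4.15}
q_j^\circ(t)=\pi^{-1}A\delta\re\big(e^{i\omega t}\check\Pi(\delta t)\big).
\end{equation}
Its Fourier transform at $\xi=\omega+\delta\eta>0$ is $A\Pi(\eta)$. The function $f_j$ is given by \eqref{eq4.15} with $a\Pi$ in place of $\Pi$, where $a(\eta)=1/\hat\nu_1(i\omega+i\delta\eta)$. By Step 1, $\|a\|_{C^k[1,2]}\leq C_kT^C$ with an exponent independent of $k$.

In case (i), let $A=\epsilon b(T)/\delta$ and $x(\eta)=\hat p(i\omega+i\delta\eta)/A$. These functions $x$ are bounded in $C^\infty[1,2]$. For $\beta\geq0$ this holds because $\delta=1$ and $A$ is bounded below. For $\beta<0$ it follows from (P2) and \eqref{eq4.13}. Take $\Pi$ from Lemma \ref{lem9}. Comparing Fourier transforms, we find
\[
(p+q_j^\circ)^{*n}(t)-p^{*n}(t)=\pi^{-1}A^n\delta\re\big(e^{i\omega t}\check Z(\delta t)\big).
\]
By \eqref{eq4.5}, this difference, $q_j^\circ$ and $f_j$ are all $O((T+|t|)^{-k})$ outside $[T/2,3nT]$, for every $k$. On that interval, \eqref{eq4.4} bounds the difference by
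\[
CA^n\delta R^{-1/2}\leq Cb(T)^nT^{-1/2}\delta^{1/2-n}\leq C2^{nj}\varepsilon_b(T)=o(\Lambda(t)).
\]
It also gives $q_j^\circ(t)=\pi^{-1}\epsilon b(T)\{\re(e^{i\omega t}Q_0(\delta t-2R))+o(1)\}$ there. At $t=2T$ the expression in braces tends to $Q_0(0)>0$. Hence (a)--(c) hold for a small $\epsilon$ independent of $p$.

In case (ii), put $\tau=\beta+1+1/n<0$, $S=T^{|\tau|/K}$ and
\[
\Pi(\eta)=\kappa_1(\eta)e^{-iS\eta}\big(R^{-1}+i(\eta-\tfrac32)\big)^{1/n}.
\]
Note that $S=o(R)$. Choose $A$ so that $\sup_{t\geq0}|q_j^\circ|/b=1/8$. The function $(R^{-1}+i\eta)^{1/n}$ is the Fourier transform of the distribution
\[
k_R=\Big(R^{-1}+\frac d{dv}\Big)\frac{e^{-v/R}v^{-1/n}1_{v>0}}{\Gamma(1-1/n)},
\]
which equals $e^{-v/R}v^{-1-1/n}/\Gamma(-1/n)$ for $v>0$. Thus
\[
\check\Pi(v)=e^{3i(v-S)/2}(h*k_R)(v-S),\qquad h(v)=\int\kappa_1(\tfrac32+\eta)e^{i\eta v}d\eta .
\]
Here $h$ is a fixed Schwartz function with integral $2\pi$, so $(h*k_R)(v)\sim2\pi k_R(v)$ uniformly for $v\asymp R$. As $t$ runs over $[T,T+1]$, the phase in \eqref{eq4.15} makes a full turn. Consequently $A\delta R^{-1-1/n}\leq Cb(T)$, that is, $A\leq T^{\tau+o(1)}$. Since $|q_j^\circ|\leq CA$, (a) follows.

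For (b) it suffices that the Fourier transform $(\hat p+A\Pi)^n-\hat p^n$ tends to $0$ in $C^K$ as a function of $\xi$. The last factor of $\Pi^n$ is linear in $\eta$, so $A^n\Pi^n$ has norm at most $A^nS^KT^{o(1)}\leq T^{(n-1)\tau+o(1)}$. Every other term contains a factor $\hat p$, and by (P2) and \eqref{eq4.13} has norm at most $T^{-K-2}T^{K+o(1)}$. This proves (b).

Replacing $\kappa_1$ by $a\kappa_1$ replaces $h$ by a function which, with its derivative, is $O(T^C(1+|v|)^{-k})$ for every $k$. Since $k_R$ is supported in $[0,\infty)$, we get $(a\Pi)^\vee(v)=O(T^C(S+|v|)^{-k})$ for $v\leq0$ and every $k$. This gives the first bound in (c). The second holds because $\|\Pi\|_{C^k}=O(T^k)$.

\emph{Step 4: infinitely many perturbations.} Put $q_j=\nu_1*(f_j1_{[0,\infty)})$, so that $p+q_j\in\cP$. By (c), $q_j-q_j^\circ=-\nu_1*(f_j1_{(-\infty,0)})$ tends to $0$ in every norm $\|\cdot\|_k$ faster than any power of $T_j$. By (P1) and (c), the same is true of
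\[
(p+q_j)^{*n}-(p+q_j^\circ)^{*n}=(q_j-q_j^\circ)*\sum_{i=0}^{n-1}(p+q_j)^{*i}*(p+q_j^\circ)^{*(n-1-i)} .
\]
Fix a Schwartz function $\Theta$ whose Fourier transform vanishes at $0$ and equals $1$ on $\omega\leq|\xi|\leq\omega+2$. Then $\Theta*q_j^\circ=q_j^\circ$, so $\|\Theta*q_j-q_j\|_K\to0$.

Start from $p_0$ and $s_0=0$. At stage $k\geq1$ apply the above to $p_{k-1}$, and set $p_k=p_{k-1}+q^{(k)}$ with $q^{(k)}=q_j$. Choose first $j$ and then $s_k>s_{k-1}+1$ so large that
\begin{gather*}
\epsilon_0/2\leq\sup|q^{(k)}|/b\leq1/4,\qquad|q^{(k)}|\leq2^{-k-3}b\ \text{ outside }[s_{k-1},s_k),\\
|p_k^{*n}-p_{k-1}^{*n}|\leq2^{-k}\Lambda,\qquad\|\Theta*q^{(k)}-q^{(k)}\|_K\leq2^{-k}.
\end{gather*}
Let $q=\sum_kq^{(k)}$ and $p=p_0+q$. Then $b/8\leq p\leq2b$, and $|p^{*n}-p_0^{*n}|\leq\Lambda$ by dominated convergence. Each $q^{(k)}$ is $o(b)$. Hence on $[s_{k-1},s_k)$ the other terms of $q$ add up to $o(b)$ as $k\to\infty$, and $\limsup|q|/b>0$. Since $\int\Theta=0$, we have $\Theta*p_0=o(b)$. Thus $\Theta*p=q+o(b)$, which is not $o(b)$.

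\emph{Step 5: conclusion in cases (i) and (ii).} Suppose that $F\in\cL_\alpha$. By \eqref{eq1.1}, the measures $p(t+v)dv/(e^{\alpha t}\ov F(t))$ converge vaguely to a multiple of Lebesgue measure. Their densities are at most $C(1+|v|)^C$. Hence $\Theta*p=o(b)$, a contradiction.

Next, $e^{\alpha t}\ov{F^{*n}}(t)$ is a positive multiple of $\int_0^\infty e^{-\alpha u}p^{*n}(t+u)du$. Therefore
\begin{equation}\label{eq4.16}
e^{\alpha t}\ov{F^{*n}}(t)=(b^{*n}*\nu_*)(t)+O(\Lambda(t)),
\end{equation}
where $\nu_*$ is a positive multiple of $\nu^{*n}*(e^{\alpha u}1_{u<0})$. This measure has positive total mass and finite absolute moments of all orders. Cut $b^{*n}$ off smoothly near $0$, and let $c$ be the convolution of the result with $\nu_*$. The cut-off changes \eqref{eq4.16} by a rapid function. By dominated convergence, $c$ is smoothly varying and asymptotic to a positive multiple of $b^{*n}$.

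Its index is $\gamma=\beta+(n-1)(\beta+1)^+$, which exceeds that of $\Lambda$. So \eqref{eq3.4} holds with $r=O(\Lambda)$. By Lemma \ref{lem2}, $\cC(t)\asymp(\int_0^tb)^n$ and $c\,\cC^{1/n-1}\asymp b$ for large $t$, and $F^{*n}\in\cS_\alpha$ when $\beta<-1$.

\emph{Step 6: case (iii).} Now take $m(z)=(z/(1+z))^{1/n}=1+\hat\mu(z)$, where
\[
\mu(t)=-\frac{\sin(\pi/n)}{\pi}\int_0^1e^{-ts}\Big(\frac s{1-s}\Big)^{1/n}ds .
\]
Then $\mu(t)/b(t)\to a\neq0$, $|\mu|+|\mu'|+|b'|\leq Cb$ and $b*b\leq Cb$. Define $\nu$ by \eqref{eq4.14} and put $p=b*\nu$. Integration by parts gives $|p-b|\leq Cb/\omega$, and $\hat b(i\omega)\sim b(0)/(i\omega)$ as $\omega\to\infty$. Fix $\omega$ so large that $p\asymp b$ and $\hat b(i\omega)\neq0$. Splitting each convolution integral at $t/2$ and using dominated convergence, we obtain
\[
p(t)/b(t)=|m(i\omega)|^2+2\re\big(a\,\hat b(i\omega)m(2i\omega)e^{i\omega t}\big)+o(1).
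\]
So $\Theta*p$ is not $o(b)$, and $F\notin\cL_\alpha$ as in Step 5. On the other hand,
\[
\hat\nu(z)^n=\frac{z^2+\omega^2}{(z+1)^2+\omega^2},
\]
so $\nu^{*n}$ decays exponentially. Hence \eqref{eq4.16} holds with no error term, and the argument of Step 5 gives \eqref{eq3.4} with $r(t)=O(t^{-K})$ for every $K$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T. (2017). Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

Balkema, A.A., Kl\"uppelberg, C., Resnick, S.I. (1993). Densities with Gaussian tails. \emph{Proc. London Math. Soc.} 66, 568--588.

Bingham, N.H., Goldie, C.M., Omey, E. (2006). Regularly varying probability densities. \emph{Publ. Inst. Math. (Beograd)} 80, 47--57.

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

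Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

Cline, D.B.H. (1986). Convolution tails, product tails and domains of attraction. \emph{Probab. Theory Related Fields} 72, 529--557.

Embrechts, P., Goldie, C.M. (1980). On closure and factorization properties of subexponential and related distributions. \emph{J. Austral. Math. Soc. Ser. A} 29, 243--256.

Embrechts, P., Goldie, C.M. (1982). On convolution tails. \emph{Stochastic Process. Appl.} 13, 263--278.

Embrechts, P., Goldie, C.M., Veraverbeke, N. (1979). Subexponentiality and infinite divisibility. \emph{Z. Wahrsch. Verw. Gebiete} 49, 335--347.

Erd\H{o}s, P., Fuchs, W.H.J. (1956). On a problem of additive number theory. \emph{J. London Math. Soc.} 31, 67--73.

Ghisi, M., Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 12, 1001--1021.

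Lin, J. (2012). Second order subexponential distributions with finite mean and their applications to subordinated distributions. \emph{J. Theoret. Probab.} 25, 834--853.

Lindberg, M. (1962). On two Tauberian remainder theorems. \emph{Pacific J. Math.} 12.

Peng, Z., Liao, X. (2015). Second-order asymptotics for convolution of distributions with light tails. arXiv:1505.03768.

Shimura, T., Watanabe, T. (2005). On the convolution roots in the convolution-equivalent class. \emph{Inst. Statist. Math. Cooperative Research Report} 175, 1--15.

Stein, E.M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

Watanabe, T. (2008). Convolution equivalence and distributions of random sums. \emph{Probab. Theory Related Fields} 142, 367--397.

Watanabe, T. (2019). The Wiener condition and the conjectures of Embrechts and Goldie. \emph{Ann. Probab.} 47, 1221--1239.

Watanabe, T. (2020). Second order subexponentiality and infinite divisibility. arXiv:2001.10671.

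Xu, H., Foss, S., Wang, Y. (2015a). Convolution and convolution-root properties of long-tailed distributions. \emph{Extremes} 18, 605--628.

Xu, H., Wang, Y., Cheng, D., Yu, C. (2015b). On closedness under convolution roots related to an infinitely divisible distribution in the distribution class $\mathcal L(\gamma)$. arXiv:1512.01792.

\endgroup
\end{document}
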